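# Spatial Regression with Covariate Measurement Error: The Limits of Identification by Counting Knots

Claude

*Autonomous unpublished manuscript*

**Summary.** Huque, Bondell, Carroll, and Ryan (2016) correct for measurement error without validation data by modeling the covariate and the spatial effect as thin plate splines with different numbers of knots. Their root-$n$ theory takes the knots to be known. We determine what can be achieved when the spatial effect is a spline with at most $q$ knots at unknown locations. We assume Gaussian errors, sites that fill a square with a continuous positive density, a bounded slope, a mild bound on the size of the spatial effect, and $q\to\infty$. For every fixed $C^4$ covariate that is not biharmonic, the slope can be estimated uniformly consistently if and only if $q=o\{(n\log n)^{1/5}\}$. The minimax rate is then $q^{5/2}/(n\log q)^{1/2}$. The lower bound holds even if the covariate is known exactly. It is attained by an estimator that sees only the error-prone covariate and does not use $q$. If the covariate is itself a spline, with well-separated knots and coefficients of order $1/q$, the same rate holds when its number of knots is a fixed multiple of $q$ greater than two. With at most $2q$ knots, the slope is not identifiable.

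**Key words:** Free-knot splines; Identifiability; Minimax lower bound; Moment matching; Spatial confounding; Thin plate splines.

## 1. Introduction

Exposures in spatial epidemiology are often measured with error, and validation data are seldom available. Li et al. (2009) and Huque et al. (2014) described the resulting bias in spatial linear models. Huque et al. (2016) proposed to remove it by representing both the true covariate and the residual spatial effect as thin plate splines. To separate the two surfaces, they give the covariate more knots: 150 against 125 in their simulations, and 180 against 145 in their application. They obtain root-$n$ asymptotic normality when the two finite bases are correct. An analyst may have a view on how complex the spatial effect is, but will rarely know where its knots lie. This raises the question of how much the number of knots can deliver by itself.

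Most related theory separates the two surfaces by spatial scale (Paciorek, 2010). Datta and Stein (2025) characterized consistent estimability of the slope between Gaussian random fields, allowing for measurement error. Huang (2026) obtained minimax rates in a spectral version of that model. These results require that the covariate not be much smoother than the spatial effect. A knot count is an assumption of a different kind, since the covariate can be analytic while the spatial effect has unbounded second derivatives.

Closer in spirit are methods that assume a nuisance term to be sparse in a known basis, such as the majority rule for invalid instruments (Kang et al., 2016) and basis voting (Burman et al., 2025). The closest sharp result that we know is due to Kotekal and Gao (2024). They found the minimax rate for the common mean of independent normal observations, some of which have been shifted. Their lower bound does not apply directly here. Knots range over a continuum, each knot affects the whole region, and a smooth covariate is not a finite combination of the basis functions.

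In this article we find the minimax rate, including its logarithmic factor, when the spatial effect has $q$ unknown knots. Under the conditions of Section 2, the rate is $q^{5/2}/(n\log q)^{1/2}$. For a fixed smooth covariate we also determine the dependence on the covariate and on the sampling density, up to absolute constants. Exact knowledge of the covariate does not improve the rate, whereas additional knowledge of the knots improves it by a factor of order $(q/\log q)^{1/2}$. The lower bound rests on a compound Poisson construction that works for any family of basis functions, however strongly correlated. The upper bound comes from choosing the slope that minimizes an estimate of the number of knots in the residual surface.

Section 2 gives the model, the estimator, and the results. Section 3 discusses their scope. All proofs are in the Appendix.

## 2. Model

Let $S_1,\dots,S_n$ be fixed sites in $D=[0,1]^2$. We observe

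$$Y_i=\beta X(S_i)+G(S_i)+\epsilon_i,\qquad W_i=X(S_i)+U_i, \tag{1}$$

where the $\epsilon_i\sim N(0,\sigma_\epsilon^2)$ and $U_i\sim N(0,\sigma_u^2)$ are all independent. The values $\sigma_\epsilon>0$ and $\sigma_u\ge0$ are fixed, and $|\beta|\le B$ for a known $B>0$. Write $\sigma^2(b)=\sigma_\epsilon^2+b^2\sigma_u^2$.

The thin plate kernel is $\phi(s)=|s|^2\log|s|/(8\pi)$. It is normalized so that $\Delta^2\phi$ is the unit point mass at the origin, where $\Delta$ is the Laplacian. We assume that $G$ lies in

$$\mathcal G_q=\Big\{G=\ell+\sum_{j=1}^q\theta_j\phi(\cdot-t_j):\ \ell\text{ affine},\ \theta_j\in\mathbb R,\ t_j\in\mathbb R^2,\ \sup_D|G|\le n\Big\}.$$

The knots $t_j$ need not be separated, and $q=q_n$ may grow with $n$. The sites will usually satisfy the following condition.

**(D)** There is a continuous positive density $p$ on $D$ with this property. When $D$ is cut into $\lceil n^{1/4}\rceil^2$ equal square bins, each bin contains $\{1+o(1)\}\,n\int_{\rm bin}p$ sites, uniformly over the bins.

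Regular grids satisfy (D), and independent draws from $p$ satisfy it almost surely. We consider two kinds of covariate.

**(X1)** $X$ is a fixed function, of class $C^4$ on a neighborhood of $D$, and $\Delta^2X$ is not identically zero on $D$.

**(X2)** $X$ is a thin plate spline with $q_X$ knots in $D$, and may depend on $n$. For a fixed $\kappa>0$, its knots are at least $\kappa q_X^{-1/2}$ from one another and from the boundary of $D$. Its knot coefficients lie between $\kappa/q_X$ and $1/(\kappa q_X)$ in absolute value, and $\sup_D|X|\le1/\kappa$.

The first kind corresponds to the simulations of Huque et al. (2016), and the second to their theory. The scaling in (X2) is the one that arises when a smooth surface is discretized.

### 2.1. Identifiability

Applying $\Delta^2$ to a thin plate spline gives a point mass at each knot. The familiar uniqueness argument for sparse representations (Donoho and Elad, 2003) then gives the following.

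**Proposition 1.** *Under (X1), the surfaces $X$ and $\beta X+G$ on $D$ determine $\beta$ for every $G\in\mathcal G_q$, whatever the value of $q$. Under (X2), for large $n$, this is true if and only if $q_X>2q$.*

If the knots of $G$ are confined to a known set of $q$ points, the same argument shows that $q_X>q$ suffices.

### 2.2. Parameter Estimation

The estimator of Huque et al. (2016) is linear in $Y$ once the knots and the penalty of the outcome model are fixed. A single unknown knot defeats every estimator of this form.

**Proposition 2.** *Assume (X1) or (X2). Let $\tilde\beta=\sum_i\lambda_iY_i$, where the weights are any functions of $W$ and the sites. Then, for large $n$,*

$$\sup_{|\beta|\le B,\ G\in\mathcal G_1}E|\tilde\beta-\beta|\ge B/2.$$

We therefore take a nonlinear approach. In the manner of Anderson and Rubin (1949), we examine $Y-bW$ for each candidate slope $b$. Its mean is $(\beta-b)X+G$, and we estimate how many knots this surface needs.

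*Local contrasts.* Put $\gamma=1/\log n$ and $m=\lceil\log^3n\rceil$. Identifying $\mathbb R^2$ with $\mathbb C$, let $\mathcal H$ be the span of the real and imaginary parts of $u^j$ and $|u|^2u^j$ for $0\le j\le m$. These polynomials are biharmonic. Let

$$Z(u)=6|u|^4-6|u|^2+1 .$$

A *window* $(s,r)$ is an open disc with center $s$ and radius $r\ge n^{-1/8}$. Its *guard disc* is the concentric open disc of radius $(1+\gamma)r$, which is required to lie in $D$. Over the sites in the window, regress $Z$ on $\mathcal H$ in the coordinate $u=(S_i-s)/r$. Scale the residual vector to unit length, extend it by zeros, and call the result $a_{s,r}\in\mathbb R^n$. Lemma 4 shows that this is well defined for large $n$.

*Error variances.* Cut $D$ into $\lfloor n^{1/8}/4\rfloor^2$ equal squares, and center a window of radius $n^{-1/8}$ in each. Let $\hat\sigma_\epsilon^2$ be the smallest residual mean square obtained by regressing $Y$ on $\mathcal H$ in one of these windows. Define $\hat\sigma_u^2$ from $W$ in the same way, and put $\hat\sigma^2(b)=\hat\sigma_\epsilon^2+b^2\hat\sigma_u^2$.

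*Counting.* For an integer $k\ge2$, let $\Omega_k=\frac12(\log k)^{1/2}$ and

$$T_k(y)=1-\int_{-1}^1(1-|w|)\,e^{\Omega_k^2w^2/2}\cos(\Omega_kwy)\,dw .$$

This is the Fourier device of Jin and Cai (2007) and Jin (2008) for counting nonzero normal means. If $y\sim N(x,1)$, then $ET_k(y)=F(\Omega_kx)$, where

$$F(x)=1-\frac{\sin^2(x/2)}{(x/2)^2},\qquad \max(0,1-4/x^2)\le F(x)\le\min(1,x^2). \tag{2}$$

A *tile* $(A,k)$ consists of a dyadic subsquare $A$ of $D$, possibly $D$ itself, and an integer $k\ge\max(2,|A|^{-1/2})$ such that $r=|A|^{1/2}/(2k)\ge n^{-1/8}$. Here $|A|$ denotes area. Let $A^-$ be the set of $s$ for which the guard disc of $(s,r)$ lies in $A$. Define

$$N_{A,k}(b)=\frac1{\pi r^2}\int_{A^-}T_k\Big\{\frac{\langle a_{s,r},Y-bW\rangle}{\hat\sigma(b)}\Big\}ds-k^{3/2},\qquad \hat N(b)=\max\sum N_{A,k}(b). \tag{3}$$

The maximum is over all families of tiles whose squares have disjoint interiors.

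The function $\hat N$ is continuous. The estimator $\hat\beta$ is its smallest minimizer on $[-B,B]$. It does not use $q$, $p$, $X$, or the true variances. If $q$ is supplied, we also form the confidence set

$$\mathcal C_n=\{b\in[-B,B]:\hat N(b)\le(1+\gamma)^2q+q^{1/2}\}.$$

### 2.3. Asymptotic Theory

Let $R_n$ be the infimum of those $\delta$ for which some estimator $\tilde\beta$ satisfies

$$\sup_{|\beta|\le B,\ G\in\mathcal G_q}P(|\tilde\beta-\beta|>\delta)\le1/4 .$$

Here the estimator may use $q$, both variances, and the entire function $X$. A lower bound on $R_n$ therefore applies with any amount of validation data. Define $R_n^*$ in the same way for estimators that are also given a set of $q$ points containing the knots of $G$.

We say that the procedure of Section 2.2 *has accuracy* $\delta_n$ if

$$P\{\beta\in\mathcal C_n\subset[\beta-\delta_n,\beta+\delta_n]\}\to1$$

uniformly over $|\beta|\le B$ and $G\in\mathcal G_q$. On this event $\hat\beta\in\mathcal C_n$, so $|\hat\beta-\beta|\le\delta_n$ as well. Put

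$$\rho_n=\frac{q^{5/2}}{(n\log q)^{1/2}},\qquad \Lambda=\Big(\int_Dp^{1/5}\,|\Delta^2X|^{2/5}\Big)^{5/2},$$

where $\Lambda$ is used only under (X1).

**Theorem 1.** *Assume (D) and (X1), and let $q\to\infty$ with $\rho_n\to0$. There are absolute constants $c,C>0$ for which the following hold.*

*(a) For large $n$, $R_n\ge c\,\sigma_\epsilon\rho_n/\Lambda$.*

*(b) The procedure has accuracy $C\,\sigma(\beta)\rho_n/\Lambda$.*

*(c) For large $n$, $c\,\sigma_\epsilon q^2/(\Lambda n^{1/2})\le R_n^*\le C\,\sigma_\epsilon q^2/(\Lambda n^{1/2})$.*

*(d) If (D) is dropped and the sites are arbitrary points of $D$, then $R_n\ge c_X\sigma_\epsilon\rho_n$ for large $n$, where $c_X>0$ depends only on $X$.*

An analyst who knows $X$ can apply (b) with $\sigma_u=0$. Thus $R_n$ is within absolute constant factors of $\sigma_\epsilon\rho_n/\Lambda$, and $R_n/R_n^*$ is of order $(q/\log q)^{1/2}$.

**Theorem 2.** *Assume (D) and (X2), and let $q\to\infty$ with $\rho_n\to0$.*

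*(a) For large $n$, $R_n\ge c\rho_n$. If $q_X\le2q$, then $R_n=B$.*

*(b) If $(2+\eta)q\le q_X\le q/\eta$ for a fixed $\eta>0$, the procedure has accuracy $C\rho_n$.*

*Here $c,C>0$ may depend on $\kappa$, $p$, $B$ and the variances, and $C$ also on $\eta$.*

**Corollary 1.** *Assume (D) and $q\to\infty$. Assume either (X1), or (X2) with $(2+\eta)q\le q_X\le q/\eta$. An estimator of $\beta$ that is consistent uniformly over $|\beta|\le B$ and $G\in\mathcal G_q$ exists if and only if $q=o\{(n\log n)^{1/5}\}$.*

The rate can be understood as follows. To be sure that most windows contain no knot of $G$, their radius must be of order $q^{-1/2}$ or less. In such a window, a smooth covariate differs from a biharmonic function by about $q^{-2}$, and there are about $n/q$ sites. One window therefore estimates $\beta$ with standard error of order $q^{5/2}/n^{1/2}$. With known knots, $q$ such estimates can be averaged. With unknown knots, part (a) shows that combining the windows gains only a factor of order $(\log q)^{1/2}$.

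## 3. Discussion

The results support one premise of Huque et al. (2016): in this model, validation data cannot improve the rate of convergence. What limits the method is uncertainty about the spatial effect. When its knots are unknown, the ratios of about 1.2 used by those authors fall short of the ratio two that must be exceeded for identification. Even above that ratio, the root-$n$ rate is lost as soon as $q\to\infty$. None of this contradicts their theorem, which assumes that the bases are correct.

Our results have several limitations. The upper bounds use Gaussian homoscedastic errors and require $G$ to be exactly a spline. The constants are large and have not been optimized, and we make no claim about the performance of $\hat\beta$ at moderate sample sizes. We have not determined the rate when $q_X/q$ decreases to two, or for general covariates rougher than (X1). Nor have we decided whether $\sigma(\beta)$ can be replaced by $\sigma_\epsilon$ in Theorem 1(b).

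## Appendix

Inside $\langle\cdot,\cdot\rangle$ and the Euclidean norm $\|\cdot\|$, a function stands for its vector of values at the sites. The constants $c,C$ may change from line to line, and $n$ is taken to be large. In Sections A.3 to A.5 we assume $q\to\infty$ and $\rho_n\to0$, so that $q\le(n\log n)^{1/5}$.

Under either covariate condition we can write

$$X=\ell+\int\phi(\cdot-t)\,\mu(dt)\quad\text{on }D. \tag{4}$$

Here $\ell$ is affine and $\mu$ is a signed measure on $D'=[-1,2]^2$. Both $\sup_D|\ell|$ and $|\mu|(D')$ are bounded in $n$. Under (X2) this is immediate. Under (X1), multiply $X$ by a cutoff to obtain a $C^4$ function $\tilde X$ that is supported in $D'$ and equals $X$ near $D$. Then take $\ell=0$ and $\mu(dt)=f(t)\,dt$ with $f=\Delta^2\tilde X$. Write $\chi=d\mu/d|\mu|\in\{-1,1\}$.

### A.1. Proofs of the Propositions

*Proof of Proposition 1.* Suppose that $\beta X+G=\beta'X+G'$ with $\beta\ne\beta'$. In the interior of $D$, $\Delta^2X$ is then a sum of at most $2q$ point masses. This is impossible under (X1), and it is impossible under (X2) if $q_X>2q$.

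If $q_X\le2q$, split the knots to write $X=G'+G''$, where each term has at most $q$ knots and is bounded on $D$ uniformly in $n$. The parameter pairs $(B,-2BG')$ and $(-B,2BG'')$ give the same surface $B(G''-G')$. This also shows that $R_n=B$. ∎

*Proof of Proposition 2.* Draw $t$ from $|\mu|/|\mu|(D')$ and set

$$G_t=B\{\ell+|\mu|(D')\chi(t)\phi(\cdot-t)\}.$$

Then $G_t\in\mathcal G_1$, and its average over $t$ is $BX$. The joint law of $(\lambda,\epsilon)$ does not depend on $(\beta,G)$. By Jensen's inequality, the average risk at the pairs $(0,G_t)$ is at least

$$E|\langle\lambda,BX+\epsilon\rangle|\ge B-E|\langle\lambda,BX+\epsilon\rangle-B|.$$

The last expectation is the risk at $(B,0)$. The supremum of these risks is therefore at least $B/2$. ∎

### A.2. Hiding a Shift with Few Basis Functions

Priors with matching moments are a standard source of lower bounds (Lepski et al., 1999; Cai and Low, 2011). We instead match moments of the jump measures of two compound Poisson laws. This requires no orthogonality among the basis functions.

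**Lemma 1.** *Let $t\mapsto e(t)\in\mathbb R^n$ be measurable with $\|e(t)\|\le1$. Let $\Pi$ be a probability measure, $K>0$, and $v=K\int e\,d\Pi$. For each integer $L\ge1$ there are random vectors $V_0$ and $V_1$ with the following properties. Each has the form $\sum_{j\le N}w_je(t_j)$, where $|w_j|\le L^{1/2}/4$ and $N$ is Poisson with mean at most $2KL^{1/2}$. For an independent $\zeta\sim N(0,I_n)$,*

$$d_{\rm TV}(V_0+\zeta,\ v+V_1+\zeta)\le KL^{1/2}2^{-L}.$$

*Proof.* Put $M=L^{1/2}/4$. Bernstein's inequality states that $|P'(0)|\le(L/M)\max_{[-M,M]}|P|$ for polynomials $P$ of degree at most $L$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-M,M]$ such that

$$\int P\,d\nu=P'(0)\quad(\deg P\le L),\qquad |\nu|([-M,M])\le4L^{1/2}.$$

Taking $P=1$ shows that its positive and negative parts $\nu_\pm$ have equal mass, which is at most $2L^{1/2}$.

For $0\le\tau\le1$, let $V_\tau=\sum_jw_je(t_j)$, where the points $(t_j,w_j)$ form a Poisson process with intensity

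$$K\,\Pi\otimes\{(1-\tau)\nu_++\tau\nu_-\}.$$

Fix a measurable $h$ with $|h|\le1$, and let $H(x)=Eh(x+\zeta)$. The total intensity does not depend on $\tau$. Differentiating the Poisson series term by term gives

$$\frac d{d\tau}EH(\tau v+V_\tau)=K\,E\int\Big\{H_t'(0)-\int H_t\,d\nu\Big\}\Pi(dt), \tag{5}$$

where $H_t(w)=H\{\tau v+V_\tau+we(t)\}$.

The $j$th derivative of the normal density in a unit direction is the density times a Hermite polynomial with second moment $j!$. Hence $|H_t^{(j)}|\le(j!)^{1/2}$ everywhere. The expression in braces in (5) vanishes on the Taylor polynomial of $H_t$ of degree $L$ at zero. Using $j!\ge(j/\mathrm e)^j$, its absolute value is therefore at most

$$4L^{1/2}\frac{M^{L+1}}{\{(L+1)!\}^{1/2}}\le4L^{1/2}\Big(\frac{\mathrm e^{1/2}}4\Big)^{L+1}\le2L^{1/2}2^{-L}.$$

Integrate (5) over $\tau$ and take half the supremum over $h$. ∎

### A.3. Lower Bounds

We apply Lemma 1 to localized versions of the kernel. The next lemma is a special case of an estimate of DeVore and Ron (2010, Section 2). The exponent $2/5$ in $\Lambda$ also occurs in their theory of nonlinear approximation.

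Let $t$ lie in a square of side $h$. Let $x_1,\dots,x_{25}$ be the equispaced $5\times5$ grid on that square, with tensor product Lagrange polynomials $l_1,\dots,l_{25}$. Put

$$\psi_t=\phi(\cdot-t)-\sum_{j=1}^{25}l_j(t)\phi(\cdot-x_j).$$

**Lemma 2.** *For an absolute constant $C$ and all $s\in\mathbb R^2$,*

$$|\psi_t(s)|\le Ch^2(1+|s-t|/h)^{-3}.$$

*Proof.* The functional $P\mapsto P(t)-\sum_jl_j(t)P(x_j)$ has bounded coefficients and annihilates polynomials of degree at most four. Since $\phi(hu)-h^2\phi(u)$ is a quadratic in $u$, we may rescale to $h=1$. For $|s-t|\le3$, use the local boundedness of $\phi$. For $|s-t|>3$, expand $\phi(s-\cdot)$ about $t$ and use the fact that the fifth derivatives of $\phi(u)$ are $O(|u|^{-3})$. ∎

Suppose that the support of $\mu$ is covered by at most $q/50$ nonoverlapping squares in $D'$. Assign each $t$ to a square containing it, with side $h(t)$, and define

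$$X^\circ=X-\int\psi_t\,\mu(dt),\qquad \omega(t)=\|\psi_t\|+n^{1/4}h(t)^2 .$$

By (4), $X^\circ$ agrees on $D$ with a spline whose knots are the grid points. There are at most $q/2$ of these. By Lemma 2, $X^\circ$ is bounded on $D$ uniformly in $n$.

**Lemma 3.** *Let $L=\lceil2\log_2q\rceil$. If $\delta\to0$ and*

$$0<\delta\int\omega\,d|\mu|\le\frac{\sigma_\epsilon q}{8L^{1/2}},$$

*then $R_n\ge\delta/2$ for large $n$.*

*Proof.* In Lemma 1, take $\Pi$ proportional to $\omega|\mu|$, and take

$$e(t)=\frac{\chi(t)\psi_t}{\omega(t)},\qquad K=\frac\delta{\sigma_\epsilon}\int\omega\,d|\mu| .$$

Then $\sigma_\epsilon v=\delta(X-X^\circ)$. The Poisson means are at most $q/4$, and the total variation bound is at most $1/(8q)$. Regard $V_0$ and $V_1$ as functions on $D$, and consider the two priors

$$(\beta,G)=(0,\ \sigma_\epsilon V_0),\qquad(\beta,G)=(\delta,\ \sigma_\epsilon V_1-\delta X^\circ).$$

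Under these priors, $Y/\sigma_\epsilon$ is distributed as $V_0+\zeta$ and $v+V_1+\zeta$, respectively. The vector $W$ is independent of $Y$ and has the same law under both.

Each random term adds at most one knot to the common grid. By Chebyshev's inequality, $N\le q/2$ with probability at least $1-4/q$. On that event $G$ has at most $q$ knots. Moreover $\sup|\psi_t|/\omega(t)\le Cn^{-1/4}$, so

$$\sup_D|G|=O(qL^{1/2}n^{-1/4}+\delta)=o(1).$$

After conditioning on this event, both priors are supported in the parameter space. The resulting laws of the data are within $9/q$ in total variation. If $R_n<\delta/2$, some test would distinguish them with both error probabilities at most $1/4$. That is impossible for large $q$. ∎

We will use squares with sides of order $q^{-1/2}$, so that $n^{1/4}h^2=o(n^{1/2}h^3)$. The bins in (D) have diameter less than $h$. Thus $1+|s-t|/h$ varies by at most a factor of two as $s$ ranges over a bin. Under (D), with $p$ extended by zero outside $D$, Lemma 2 gives

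$$\|\psi_t\|^2\le Cnh^6\int(1+|u|)^{-6}p(t+hu)\,du. \tag{6}$$

*Proof of Theorem 1(a).* Let $g=p^{1/2}|f|$ and $J=\int g^{2/5}=\Lambda^{2/5}$. Partition $D'$ into equal square blocks $A$, aligned with $D$. Let $g_A$ be a small positive constant plus the supremum of $g$ over the interior of $A$. Since $g$ is continuous on $D$ and zero elsewhere, we can fix these choices, independently of $n$, so that

$$\sum_A|A|g_A^{2/5}\le2J.$$

Cut $A$ into $\lfloor\{q|A|g_A^{2/5}/(100J)\}^{1/2}\rfloor^2$ equal squares. There are at most $q/50$ squares in all, and their sides satisfy

$$h_A^2\sim100J/(qg_A^{2/5}). \tag{7}$$

The integral in (6) is bounded. For $t\notin\partial D$ it converges to an absolute constant times $p(t)$. By dominated convergence,

$$\int_A\omega|f|\le n^{1/2}h_A^3\Big\{C\int_Ag+o(1)\Big\}\le Cn^{1/2}h_A^3|A|g_A .$$

Summing over the blocks and using (7), we obtain

$$\int\omega\,d|\mu|\le Cn^{1/2}(J/q)^{3/2}\sum_A|A|g_A^{2/5}\le Cn^{1/2}q^{-3/2}\Lambda,$$

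with $C$ absolute. Lemma 3 now applies with $\delta=c\sigma_\epsilon\rho_n/\Lambda$. ∎

*Proof of the lower bound in Theorem 1(c).* Use the same squares. By Lemma 2, $|X-X^\circ|\le CQ$, where

$$Q(s)=\sum_Ah_A^2\int_A(1+|s-t|/h_A)^{-3}|f(t)|\,dt .$$

The function $Q$ varies by at most an absolute factor within each bin. Hence $\|X-X^\circ\|^2\le Cn\int Q^2p$.

By (7), $q^2Q$ is bounded. For $s$ in the interior of $A$, it converges to an absolute constant times $J^2g_A^{-4/5}|f(s)|$. It follows that

$$\|X-X^\circ\|^2\le Cnq^{-4}J^4\sum_A|A|g_A^{2/5}\le Cnq^{-4}\Lambda^2 .$$

Take $\delta=c\sigma_\epsilon q^2/(\Lambda n^{1/2})$ with $c$ small. The pairs $(0,0)$ and $(\delta,-\delta X^\circ)$ are compatible with the same given set of knots. Their mean vectors differ by at most $\sigma_\epsilon$ in norm, so the total variation distance is less than $1/2$. Thus $R_n^*\ge\delta/2$. ∎

*Proof of Theorem 1(d) and Theorem 2(a).* Cut $D'$ into $\lfloor(q/50)^{1/2}\rfloor^2$ equal squares of side $h$.

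For arbitrary sites, Lemma 2 gives

$$\int_{D'}\|\psi_t\|^2dt=\sum_i\int_{D'}\psi_t(S_i)^2dt\le Cnh^6.$$

Under (X1), the Cauchy–Schwarz inequality then yields $\int\omega\,d|\mu|\le C(\int f^2)^{1/2}n^{1/2}q^{-3/2}$.

Under (D) and (X2), inequality (6) and $|\mu|(D')\le1/\kappa$ give $\int\omega\,d|\mu|=O(n^{1/2}q^{-3/2})$.

In each case Lemma 3 gives the stated lower bound. The assertion for $q_X\le2q$ was proved in Section A.1. ∎

### A.4. The Local Contrasts

In this section, unmarked integrals are over the unit disc. Direct differentiation gives $\Delta^2(1-|u|^2)^4=384Z(u)$. The function $(1-|u|^2)^4$ and its derivatives of order at most three vanish on the unit circle. Integration by parts therefore gives

$$\int ZP=0\quad(P\in\mathcal H),\qquad\int Z(u)\phi(u-u_0)\,du=\frac{(1-|u_0|^2)^4}{384}\quad(|u_0|\le1). \tag{8}$$

Also $\int Z^2=\pi/5$.

**Lemma 4.** *Under (D), the following hold uniformly over windows.*

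*(i) The number of sites in a window is of order $nr^2$, and $a_{s,r}$ is well defined.*

*(ii) Suppose that $H$ is biharmonic and $|H|\le n$ on the guard disc. Then $H(s+r\,\cdot)$ is within $n^{-3}$ of a member of $\mathcal H$, uniformly on the unit disc. In particular, $|\langle a_{s,r},H\rangle|\le n^{-2}$.*

*(iii) If $r\to0$, then, uniformly over functions $H$ on the unit disc with bounded supremum and Lipschitz constant,*

$$\langle a_{s,r},H\{(\cdot-s)/r\}\rangle=\{np(s)\}^{1/2}r\Big\{(5/\pi)^{1/2}\int ZH+o(1)\Big\}.$$

*Proof.* Write $u_i=(S_i-s)/r$. In this coordinate the bins have diameter $O(n^{-1/8})$, and those meeting the unit circle have total area $O(n^{-1/8})$. For Lipschitz $H\ge0$, condition (D) gives

$$\frac1{nr^2}\sum_{|u_i|<1}H(u_i)=\{1+o(1)\}\int H(u)p(s+ru)\,du+O(n^{-1/8})(\sup H+\operatorname{Lip}H). \tag{9}$$

For a polynomial $P$ of degree at most $m+2$, Markov's inequality on the disc states that $\sup|\nabla P|\le Cm^2\sup|P|$. Thus $|P|$ exceeds half its maximum on a set of area at least $cm^{-4}$, and $\sup P^2\le Cm^4\int P^2$. For $H=P^2$, the last term of (9) is consequently

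$$O(n^{-1/8}m^6)\int P^2=o(1)\int P^2.$$

Taking $P=1$, and then $P\in Z+\mathcal H$, proves (i).

For (iii), define $\langle H_1,H_2\rangle_*=\{np(s)r^2\}^{-1}\sum_{|u_i|<1}H_1(u_i)H_2(u_i)$. When $r\to0$, the preceding argument gives $\langle P,P\rangle_*=\{1+o(1)\}\int P^2$, uniformly over these polynomials. By polarization and (8), the projection of $Z$ on $\mathcal H$ has norm $o(1)$ in this inner product. Applying (9) to the positive and negative parts of $ZH$ gives $\langle Z,H\rangle_*=\int ZH+o(1)$. Normalizing the residual of $Z$ yields (iii).

For (ii), a biharmonic function on a disc has the expansion

$$H(s+ru)=\sum_{j\in\mathbb Z}(\alpha_j+\alpha_j'|u|^2)\,|u|^{|j|}e^{\mathrm ij\arg u}.$$

On the circles $|u|^2=1+\gamma/2$ and $|u|^2=1+\gamma$, each Fourier coefficient has modulus at most $n$. Linear extrapolation in $|u|^2$ gives

$$|\alpha_j+\alpha_j'|u|^2|\le7n\gamma^{-1}(1+\gamma/2)^{-|j|/2}\qquad(|u|\le1).$$

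The terms with $|j|>m$ sum to at most $Cn\gamma^{-2}e^{-m\gamma/5}$, which is less than $n^{-3}$. Finally, $a_{s,r}$ is a unit vector orthogonal to $\mathcal H$. ∎

We need two consequences for windows with $r\to0$. Every polynomial of degree at most four is a member of $\mathcal H$ plus a multiple of $Z$, and $\Delta^2Z=384$. Under (X1), Taylor's theorem shows that $X(s+ru)$ equals a member of $\mathcal H$ plus $r^4\Delta^2X(s)Z(u)/384+o(r^4)$. Hence, uniformly in $s$,

$$\langle a_{s,r},X\rangle=\{np(s)\}^{1/2}r^5\Big\{\frac{(\pi/5)^{1/2}}{384}\Delta^2X(s)+o(1)\Big\}. \tag{10}$$

Under (X2), suppose that the guard disc contains exactly one knot $t$ of $X$, with coefficient $\theta$, and that $|t-s|\le r$. Apply (ii) to $X-\theta\phi(\cdot-t)$. Then apply (iii) and (8) to the remaining term, recalling that $\phi(ru)-r^2\phi(u)$ is a quadratic. The result is

$$\langle a_{s,r},X\rangle=\theta\{np(s)\}^{1/2}r^3\Big\{\frac{(5/\pi)^{1/2}}{384}\Big(1-\frac{|t-s|^2}{r^2}\Big)^4+o(1)\Big\}+O(n^{-2}). \tag{11}$$

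### A.5. Upper Bounds

Assume the hypotheses of Theorem 1(b) or Theorem 2(b). All bounds below are uniform in $(\beta,G)$.

We first check the variance estimates. They use on the order of $n^{1/4}$ windows with disjoint guard discs. Each has on the order of $n^{3/4}$ residual degrees of freedom. A noncentral chi-squared variable is stochastically larger than the corresponding central one. The chi-squared tail bound and a union bound therefore show that, with probability tending to one, no residual mean square is below $1-n^{-1/4}$ times the true variance.

There are only $o(n^{1/4})$ knots, so some guard disc contains no knot of $G$ and, under (X2), none of $X$. In that window the means of $Y$ and $W$ are uniformly within $O(n^{-1/2})$ of $\mathcal H$. This follows from Lemma 4(ii), together with a cubic Taylor expansion of $X$ under (X1). The residual mean squares in that window thus exceed the true variances by at most $O(n^{-1/4})$, with probability tending to one. We conclude that, with probability tending to one,

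$$\sup_{|b|\le B}|\sigma^2(b)/\hat\sigma^2(b)-1|=O(n^{-1/4}). \tag{12}$$

For each tile, define

$$M_{A,k}(b)=\frac1{\pi r^2}\int_{A^-}F\Big\{\frac{\Omega_k\langle a_{s,r},(\beta-b)X+G\rangle}{\hat\sigma(b)}\Big\}ds. \tag{13}$$

**Lemma 5.** *There are random variables $\xi_{A,k}\ge0$ whose sum $\xi$ over all tiles satisfies $E\xi\le C$. On the event (12), for all tiles and all $|b|\le B$,*

$$M_{A,k}(b)-2k^{3/2}-\xi_{A,k}\le N_{A,k}(b)\le M_{A,k}(b)+\xi_{A,k}.$$

*Proof.* We first bound the total variation of $T_k$. In the variable $\Omega_ky$, its derivative is the sine transform of

$$H(w)=w(1-|w|)_+e^{\Omega_k^2w^2/2}.$$

By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int_{\mathbb R}|T_k'|\le C(\|H\|_{L^2}+\|H'\|_{L^2})\le C(1+\Omega_k^2)k^{1/8}\le Ck^{1/4}.$$

Fix a tile and a shift $x\in[0,2r)^2$. There are at most $k^2$ centers $s\in(x+2r\mathbb Z^2)\cap A^-$, and their windows are disjoint. The vectors $O_s=(\langle a_{s,r},Y\rangle,\langle a_{s,r},W\rangle)$ are therefore independent. Let

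$$d(x)=\sup_{\lambda\in\mathbb R^2,\ y\in\mathbb R}\Big|\sum_s\{1(\lambda^{\rm T}O_s\le y)-P(\lambda^{\rm T}O_s\le y)\}\Big| .$$

The Vapnik–Chervonenkis inequality for half-planes gives

$$P\{d(x)>y\}\le Ck^6\exp\{-y^2/(32k^2)\}.$$

See Devroye et al. (1996, Theorem 12.5); the symmetrization proof requires independence but not identical distributions. Integration by parts shows that, for all $\lambda$,

$$\Big|\sum_s\{T_k(\lambda^{\rm T}O_s)-ET_k(\lambda^{\rm T}O_s)\}\Big|\le Ck^{1/4}d(x).$$

The normalized integral in (3) is $4/\pi$ times the average over $x$ of the corresponding lattice sum. Uniformly in $\lambda$, it therefore differs from its expectation by at most $k^{3/2}/2+\xi_{A,k}$, where $\xi_{A,k}$ is the average over $x$ of

$$\{Ck^{1/4}d(x)-k^{3/2}/2\}_+ .$$

Since $d(x)\le k^2$, we have $E\xi_{A,k}\le Ck^9\exp(-ck^{1/2})$. There are at most $2k^2$ tiles with a given $k$, so $E\xi\le C$.

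The bound is uniform in $\lambda$, so we may substitute $\lambda=(1,-b)/\hat\sigma(b)$ after taking expectations. If $y\sim N(x,v)$, then

$$|ET_k(y)-F(\Omega_kx)|\le e^{\Omega_k^2|1-v|/2}-1.$$

By (12), replacing the expectations by $F$ changes the normalized integral by $O(k^2n^{-1/4}\log n)$. This is at most $k^{3/2}/2$, because $k\le n^{1/8}$. Subtracting the penalty $k^{3/2}$ gives the result. ∎

From now on, work on the event where (12) holds and $\xi\le q^{1/2}/2$. Its probability tends to one.

Call a window *clean* if its guard disc contains no knot of $G$. Let $q_A$ be the number of knots of $G$ in the interior of $A$. Then

$$\frac1{\pi r^2}\big|\{s\in A^-:(s,r)\text{ is not clean}\}\big|\le(1+\gamma)^2q_A. \tag{14}$$

*Coverage.* At $b=\beta$, Lemma 4(ii) and (2) show that the integrand of (13) is $O(n^{-4}\log n)$ on clean windows. Elsewhere it is at most one. For any family of tiles allowed in (3), we have $\sum q_A\le q$ and $\sum|A|/r^2\le n^{1/4}$. By (14) and Lemma 5,

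$$\hat N(\beta)\le(1+\gamma)^2q+o(1)+\xi .$$

Thus $\beta\in\mathcal C_n$.

It remains to exclude distant values of $b$. Let $\delta\to0$ and $|b-\beta|\ge\delta$. Since $\sigma(b)\le\sigma(\beta)+|b-\beta|\sigma_u$, we have $|b-\beta|/\hat\sigma(b)\ge\delta/\{2\sigma(\beta)\}$. On a clean window, the argument of $F$ in (13) therefore has absolute value at least

$$\frac{\Omega_k\,\delta\,|\langle a_{s,r},X\rangle|}{2\sigma(\beta)}-o(1). \tag{15}$$

*Proof of Theorem 1(b).* Let $g$ and $J$ be as in Section A.3, but now put $g_A=\min_Ag$. Fix a dyadic partition of $D$ with $\sum_A|A|g_A^{2/5}\ge J/2$. For each square with $g_A>0$, take

$$k_A=\big\lceil(6q|A|g_A^{2/5}/J)^{1/2}\big\rceil .$$

These pairs are tiles for large $n$. They satisfy $\sum k_A^2\ge3q$ and $g_Ar_A^5\sim\Lambda(24q)^{-5/2}$. By (10), all of their windows satisfy

$$|\langle a_{s,r_A},X\rangle|\ge c\,n^{1/2}\Lambda q^{-5/2}, \tag{16}$$

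with $c$ absolute. Also $\Omega_{k_A}^2\sim(\log q)/8$.

Take $\delta=C\sigma(\beta)\rho_n/\Lambda$, with $C$ a sufficiently large absolute constant. Then (15) is at least 4, so $F\ge3/4$ on every clean window. Moreover,

$$|A^-|/(\pi r_A^2)=(4/\pi)(k_A-1-\gamma)^2\ge k_A^2.$$

By (14) and Lemma 5, simultaneously for all $b\in[-B,B]$ with $|b-\beta|\ge\delta$,

$$\hat N(b)\ge\tfrac34\{3q-(1+\gamma)^2q\}-O(q^{3/4})-\xi=\{3/2-o(1)\}q .$$

No such $b$ lies in $\mathcal C_n$. ∎

*Proof of the upper bound in Theorem 1(c).* Cut each square $A$ of the preceding proof into $k_A^2$ equal cells, and center a window of radius $r_A/2$ in each cell. The guard discs are disjoint, so at least $2q$ of them avoid the $q$ given points.

On these windows, the variables $\langle a,Y\rangle$ are independent, with means $\beta\langle a,X\rangle+O(n^{-2})$ and variance $\sigma_\epsilon^2$. Inequality (16) holds for them with a smaller absolute constant. Regress $\langle a,Y\rangle$ on $\langle a,X\rangle$ through the origin. The resulting estimator has standard deviation at most $C\sigma_\epsilon q^2/(\Lambda n^{1/2})$. Its bias is $O(q^{5/2}n^{-5/2})$, which is of smaller order than this bound. Chebyshev's inequality completes the proof. ∎

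*Proof of Theorem 2(b).* Fix $\alpha\in(0,1)$ so small that

$$(1-\alpha)\{(1-\alpha)^2(2+\eta)-1\}>1.$$

Use the single tile $(D,k)$ with $k=\lceil2q_X^{1/2}/\kappa\rceil$. Its radius $r$ is of order $q^{-1/2}$ and satisfies $4r\le\kappa q_X^{-1/2}$.

Consider the centers within $(1-\alpha)r$ of a knot of $X$. They fill $q_X$ disjoint discs, of total area $\pi r^2(1-\alpha)^2q_X$. The guard disc of each such center lies in $D$ and contains no other knot of $X$. By (11), $|\langle a_{s,r},X\rangle|\ge c\,n^{1/2}q^{-5/2}$ at these centers.

Take $\delta=C\rho_n$ with $C$ large. By (2) and (15), $F\ge1-\alpha$ at those centers whose windows are clean. By (14) and Lemma 5, for all $b\in[-B,B]$ with $|b-\beta|\ge\delta$,

$$\hat N(b)\ge(1-\alpha)\{(1-\alpha)^2q_X-(1+\gamma)^2q\}-O(q^{3/4})-\xi .$$

By the choice of $\alpha$, this exceeds the threshold that defines $\mathcal C_n$. ∎

### A.6. Proof of Corollary 1

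The condition $q=o\{(n\log n)^{1/5}\}$ is equivalent to $\rho_n\to0$. Its sufficiency follows from Theorems 1(b) and 2(b).

Conversely, suppose that a uniformly consistent estimator exists, so that $R_n\to0$. Suppose also that $\rho_n$ is bounded away from zero along a subsequence. Put $\delta_n=\max(R_n,n^{-1/2})^{1/2}$, and let $q'$ be the largest integer satisfying

$$q'^{\,5/2}/(n\log q')^{1/2}\le\delta_n.$$

Then $q'\to\infty$, and the left side is asymptotic to $\delta_n$. Along the subsequence we eventually have $q'\le q$, so $\mathcal G_{q'}\subset\mathcal G_q$. Theorem 1(a) or 2(a), applied with $q'$, gives $R_n\ge c\delta_n$. This contradicts $R_n\le\delta_n^2$ and $\delta_n\to0$. ∎
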